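\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Stake Capture by Builders Under Proposer-Builder Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under proposer-builder separation, a builder that stakes its profits is sometimes chosen as the proposer, and then decides whether its competitors get paid. This paper asks:
\begin{enumerate}
\item How much of the stake can a builder acquire in the long run if it is no more skilled than its rivals?
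\item Can the design of the block auction limit that amount?
\end{enumerate}
We answer these questions in a model in which $k$ builders have i.i.d.\ block values with finite variance, all earnings are restaked, and one builder is strategic. The other builders place the usual equilibrium bids, and the other proposers accept the auction's winner.
\begin{enumerate}
\item For the first-price auction, we determine the optimal long-run share exactly. It always exceeds $1/k$, and it equals $1$ when $k=2$. It is at most $1/(k-1)$ if values have a log-concave distribution function, and this bound is tight. Under the monotone hazard rate condition it can be arbitrarily close to $1$, for every $k$.
\item For some monotone hazard rate distributions, near-total capture is possible in every efficient auction in which only the winner pays and never pays more than its value, even if proposers have no discretion and payments are burned. By contrast, in the first-price auction, burning a fee equal to the median value on each nonempty block caps the share at $1/((k-1)\ln 2)$ for every atomless distribution. This sacrifices at most a $2^{-k}$ fraction of the expected block value.
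\end{enumerate}
The proofs draw on urn processes, spiteful bidding, and the analysis of selfish mining.
\end{abstract}

\section{Introduction}\label{s:intro}

\paragraph{The case for proposer-builder separation.}
In a proof-of-stake protocol, rewards can be turned into stake, and stake brings more rewards. Bahrani, Garimidi, and Roughgarden~\cite{BGR} model this feedback as a P\'olya urn in which the most skilled block producer ends up with nearly all of the stake, and they bound how long this takes. They then analyze proposer-builder separation (PBS), under which the chosen proposer auctions its block to $k$ specialized builders. Suppose that the builders' values are i.i.d.\ with a monotone hazard rate (MHR), and that no proposer is better at building than a builder. They prove that the expected rewards of any two proposers are then within a factor of $1+O(1/\log k)$.

\paragraph{Where the builders' profits go.}
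That guarantee concerns a single block. Over many blocks, builders accumulate profits in the currency that the protocol uses for staking. Bahrani et al.\ mention that a builder might spend these profits on validators, but their urn contains no builders and their auction has no effect on future stakes.

Running the auction inside the urn creates two opposing forces. On one side, a builder's profit does not scale with its stake, so equal profits pull the builders toward equal shares. On the other, a builder with an $x$ fraction of the stake proposes an $x$ fraction of the blocks. In those blocks it can publish its own work and deny its rivals any profit, which raises $x$ and gives it more chances to do the same. It is not clear in advance which force is stronger.

\paragraph{Goal of this paper.}
To separate this effect from differences in skill, we give all builders the same value distribution and ask the following questions.
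\begin{enumerate}
\item How much of the stake can one strategic builder acquire in the long run?
\begin{enumerate}
\item What is its best strategy, and what share results?
\item When does competition among builders keep that share small?
\end{enumerate}
\item Can a change to the block auction keep the share small for all value distributions?
\end{enumerate}

\subsection{Overview of Results}

Throughout, values are i.i.d., nonconstant, and of finite variance; everything earned is restaked; and all participants except one builder follow the prescribed bidding and proposing rules. The results describe the limit as the number of blocks grows.
\begin{enumerate}
\item Section~\ref{s:threshold} answers question~1(a) for the first-price auction. Theorem~\ref{t:main} identifies a \emph{capture threshold} $x^*$, the root of an explicit equation. A simple strategy makes the builder's share converge to $x^*$ almost surely, from any positive initial stakes, and no adaptive strategy does better. This strategy bids honestly and deviates only when proposing.

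\item Section~\ref{s:size} answers question~1(b). By Theorem~\ref{t:size}, $x^*$ always exceeds $1/k$, and it equals $1$ if and only if $k=2$. If values have a log-concave distribution function, then $x^*\le 1/(k-1)$, which is tight. The MHR condition gives no bound below $1$ for any $k$, even if the builder uses only the myopic proposer rule of~\cite{BGR}.

\item Section~\ref{s:design} answers question~2. Theorem~\ref{t:imposs} shows that, for suitable MHR distributions, near-total capture persists in every efficient auction in which only the winner pays and never pays more than its value. Theorem~\ref{t:fee} shows that an inefficiency exponentially small in $k$, in the form of a burned fee at a fixed quantile of the value distribution, brings the first-price threshold down to $O(1/k)$ for every atomless distribution.
\end{enumerate}

These results differ from what the two halves of~\cite{BGR} suggest separately. In their urn, any persistent advantage leads to a takeover. Here, with three or more builders, the rivals' profits always stop the strategic builder short of the whole stake. In their auction, the assumption that matters is a light \emph{upper} tail. Here the danger comes from the \emph{lower} tail. For example, with three builders and uniform values, the threshold is about 41\%. If instead each builder finds a block of value $1$ with probability $0.9$ and nothing otherwise, the threshold exceeds two thirds. Small values of $k$ are the relevant ones: Yang et al.~\cite{YNZ} report that two builders were producing more than 85\% of Ethereum's blocks.

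\subsection{Related Work}

\paragraph{Stake dynamics under PBS.}
Our model combines those of Sections~4 and~5 of~\cite{BGR}. Ma, Tang, and Yao~\cite{MTY} show that validators' shares are martingales under PBS when validators are equally skilled and distinct from builders. The closest later work is by Wang et al.~\cite{WFLX}, who use growth equations and simulations to argue that restaking by builders concentrates stake under enshrined PBS. Proposition~\ref{p:honest}, our benchmark, is a version of their observation. We are not aware of earlier work that optimizes a builder's long-run share over all strategies, or bounds it across value distributions or auction formats.

\paragraph{Selfish mining and spite.}
Sacrificing absolute rewards to gain a larger share is the idea behind selfish mining~\cite{ES}. Sapirshtein et al.~\cite{SSZ} optimize such a share by subtracting a multiple of the others' rewards from the attacker's, a device that we borrow. Our bound $1/(k-1)$ has the same form as their bound $\alpha/(1-\alpha)$, with $\alpha=1/k$. Fanti et al.~\cite{Fanti} study selfish mining with compounding stake. Those attacks rely on forks, and ours do not. Bidders who dislike their rivals' profits are studied in~\cite{MSR,BSS}, where the degree of spite is a parameter; in our model it is determined by the current stake. Elowsson~\cite{Elowsson} argues informally that stakers may integrate with builders to bid away the rewards of competing stakers.

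\paragraph{Urns and burned fees.}
Lemma~\ref{l:drift} is a one-sided form of a standard argument for generalized urns~\cite{HLS,Pemantle}. We prove it here because we need it for arbitrary adaptive strategies. The fee in Section~\ref{s:design} is modeled on the base fee of EIP-1559, which is burned so that a block producer cannot evade it by paying itself~\cite{TFM}.

\section{The Basic Model}\label{s:model}

There are $k\ge2$ \emph{builders} and any finite number of \emph{passive proposers}, all with positive initial stakes. We write $n=k-1$. For each block $t=1,2,\ldots$, one participant is chosen as the proposer with probability proportional to its stake and receives a base reward $r>0$. Independently, each builder $j$ constructs a block of value $v_j$. Values are i.i.d.\ across builders and blocks, from a distribution $D$ on $[0,\infty)$ that has finite variance and is not a point mass. Builders submit sealed bids. The builder whose block is published collects the block's value and pays its bid to the proposer. All gains and losses are applied to stakes.

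Let $F$ be the distribution function of $D$ and let $Q(u)=\inf\{y:F(y)\ge u\}$. We generate values as $v_j=Q(u_j)$, where the \emph{ranks} $u_j$ are uniform on $(0,1)$. The symmetric equilibrium bid of the first-price auction~\cite{Krishna} and the resulting \emph{margin} are
\begin{equation}\label{eq:bid}
\beta(u)=\frac{1}{u^{n}}\int_0^u Q(w)\,nw^{n-1}\,dw,
\qquad
s(u)=Q(u)-\beta(u)=\frac1{u^n}\int_0^{Q(u)}F(y)^n\,dy .
\end{equation}
If $D$ has atoms, the rank supplies the randomization in the equilibrium. The function $\beta$ is continuous and nondecreasing. Two ranks give the same bid only if both have the lowest possible value and zero margin. Hence a bid reveals the bidder's value and margin, and among equilibrium bids we may treat the highest rank as the winner without affecting any stake.

A participant is \emph{honest} if it bids $\beta(u_j)$ as a builder and publishes the block with the highest bid as a proposer. Everyone except builder~1 is honest, and we call builders $2,\ldots,k$ its \emph{rivals}. A \emph{strategy} for builder~1 may be randomized and may depend on the history and on its current rank. It specifies the following.
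\begin{itemize}
\item When builder~1 is not the proposer, it submits a nonnegative bid or abstains. It may overbid by up to an arbitrary fixed constant, provided that its stake stays positive. Ties are broken arbitrarily.
\item When builder~1 is the proposer, it sees its rivals' bids and publishes its own block or any one of theirs.
\end{itemize}

Let $U=\max_{j\ge2}u_j$ and $M=Q(U)$ be the rank and value of the best rival. Define
\[
g=\E[(v_1-M)^+]=\int_0^\infty F(y)^n(1-F(y))\,dy>0,
\qquad
W=\E\big[\max_j v_j\big]=\E[M]+g .
\]
By~\eqref{eq:bid}, $g$ is each builder's expected profit from an honest auction. Adding up the rivals' profits gives
\begin{equation}\label{eq:rivals}
\E\big[s(U)\,\one\{u_1<U\}\big]=ng .
\end{equation}

\paragraph{Drift.}
Let $A_t$ be builder~1's stake before block $t$, and let $B_t$ be the combined stake of everyone else. Put $T_t=A_t+B_t$ and $x_t=A_t/T_t$. Let $a_t=A_{t+1}-A_t$ and $b_t=B_{t+1}-B_t$, and let $\F_t$ denote the history before block $t$. Then
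\begin{equation}\label{eq:step}
x_{t+1}-x_t=\frac{(1-x_t)a_t-x_tb_t}{T_{t+1}} .
\end{equation}
We call $d_t=\E[(1-x_t)a_t-x_tb_t\mid\F_t]$ the \emph{drift}. The next lemma, proved in Appendix~\ref{a:drift}, shows that its sign governs the long run.

\begin{lemma}[Drift Lemma]\label{l:drift}
Suppose that $A_t,B_t>0$, $b_t\ge0$, $\E[a_t+b_t\mid\F_t]\ge r$, and $\E[a_t^2+b_t^2\mid\F_t]$ is bounded by a constant. Let $\phi$ be continuous on $[0,1]$ and let $y\in[0,1]$. Almost surely:
\begin{itemize}
\item[(a)] If $d_t\ge\phi(x_t)$ for all large $t$ and $\phi>0$ on $[0,y)$, then $\liminf x_t\ge y$.
\item[(b)] If $d_t\le\phi(x_t)$ for all large $t$ and $\phi<0$ on $(y,1)$, then $\limsup x_t\le y$ or $x_t\to1$.
\end{itemize}
\end{lemma}

The conditions in the lemma's first sentence hold for every strategy. As a first application, we find the outcome of honest play.

\begin{prop}[Honest Benchmark]\label{p:honest}
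If builder~1 is also honest, then almost surely each builder's share tends to $1/k$ and each passive proposer's share tends to $0$.
\end{prop}

\begin{proof}
The base reward and the winning bid go to builder~1 with probability $x_t$, independently of the auction, so they contribute nothing to the drift. Thus $d_t=(1-x_t)g-x_tng=g(1-kx_t)$, and $\liminf x_t\ge1/k$. The same holds for each of the $k$ builders, and all shares sum to~$1$.
\end{proof}

\paragraph{Discussion.}
The rivals in our model do not adjust their bids to the proposer's behavior, which is also the convention in~\cite[Theorem~5.1]{BGR}. Nor do they retaliate when they are proposers. As with selfish mining, the threshold measures what one deviator can achieve against the prescribed behavior; it is not an equilibrium of a game among $k$ patient builders. We also make no claims about speed. By~\eqref{eq:step}, shares change substantially only as the total stake grows, and the required growth can be very large when margins are thin.

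\section{The Capture Threshold}\label{s:threshold}

\subsection{Selfish Proposing}

Equation~\eqref{eq:step} says that, at share $x$, a unit of income for someone else cancels $x/(1-x)$ units of builder~1's own income. This suggests charging each rival's bid for the profit that it would leave to the rival.

\begin{definition}[Selfish Proposing]
At share $x$, builder~1 bids $\beta(u_1)$ if it is not the proposer. If it is the proposer, it gives its own block the \emph{score} $v_1$, gives rival $j$'s block the score
\[
\beta(u_j)-\frac{x}{1-x}\,s(u_j)=v_j-\lambda s(u_j),\qquad\text{where }\lambda=\frac1{1-x},
\]
and publishes a block with the highest score.
\end{definition}

For $\lambda\ge1$, let $L(\lambda)$ be the expected gap between the highest value and the highest score:
\begin{equation}\label{eq:L}
L(\lambda)=\E\Big[\max_j v_j-\max\Big\{v_1,\ \max_{j\ge2}\big(v_j-\lambda s(u_j)\big)\Big\}\Big].
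\end{equation}
This function is nonnegative, continuous, and nondecreasing. A rival with zero margin has the lowest possible value, so dominated convergence gives $L(\infty)=W-\E[v_1]$. Because $g=W-\E[M]$, we have
\begin{equation}\label{eq:Linf}
L(\infty)\ge g,\quad\text{with equality if and only if }k=2.
\end{equation}
The function $xL(1/(1-x))$ is continuous on $[0,1]$, is zero at $x=0$, and is strictly increasing wherever it is positive. The following is therefore well defined.

\begin{definition}[Capture Threshold]
The \emph{capture threshold} $x^*=x^*(D,k)$ is the unique $x\in(0,1]$ with
\begin{equation}\label{eq:threshold}
x\cdot L\Big(\frac1{1-x}\Big)=g .
\end{equation}
\end{definition}

\subsection{Determining the Largest Long-Run Share}

\begin{theorem}[Optimal Long-Run Share]\label{t:main}
In the model of Section~\ref{s:model}, for every $k\ge2$, $D$, $r>0$, and positive initial stakes:
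\begin{itemize}
\item[(a)] Under every strategy of builder~1, $\limsup x_t\le x^*$ almost surely.
\item[(b)] Under selfish proposing, $x_t\to x^*$ almost surely.
\end{itemize}
\end{theorem}

The threshold does not depend on $r$, so a larger base reward does not lower it. As an example, take $k=3$ and $D$ uniform on $[0,1]$. Then $g=1/12$, $s(u)=u/3$, and $L(\lambda)=\lambda/6-\lambda^2/36$ for $\lambda\le3$. Equation~\eqref{eq:threshold} becomes $9x^2-11x+3=0$, and $x^*=(11-\sqrt{13})/18\approx0.411$.

The proof uses two lemmas. The first shows that selfish proposing maximizes the drift at every share. In particular, overbidding in other proposers' blocks never helps.

\begin{lemma}[Maximum Drift]\label{l:onestep}
Let $\phi(x)=(1-x)\big(g-xL(\frac1{1-x})\big)$. Every strategy has $d_t\le\phi(x_t)$, and selfish proposing has $d_t=\phi(x_t)$.
\end{lemma}

\begin{proof}
Fix a bid $c$ of builder~1, and let $\mathcal E$ be the event that it wins. We claim that
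\begin{equation}\label{eq:price}
\E[M\one_{\mathcal E}]\le c\,\Prb[\mathcal E].
\end{equation}
If $c$ is below every equilibrium bid, both sides are zero. Otherwise let $z=\sup\{u:\beta(u)\le c\}$. Then $\mathcal E\subseteq\{U\le z\}$, and on the rest of $\{U\le z\}$ we have $M\ge\beta(U)=c$. Hence
\[
\E[(M-c)\one_{\mathcal E}]\le\E[(M-c)\one\{U\le z\}]=z^n(\beta(z)-c)\le0,
\]
which is~\eqref{eq:price}. Equality holds for $c=\beta(u_1)$ and $\mathcal E=\{U<u_1\}$.

Now condition on $\F_t$ and write $x=x_t$. Suppose first that builder~1 is not the proposer. If it wins, $(a_t,b_t)=(v_1-c,\,r+c)$. If it loses or abstains, $(a_t,b_t)=(0,\,r+M)$. Thus
\[
(1-x)a_t-xb_t=\big((1-x)v_1+xM-c\big)\one_{\mathcal E}-x(r+M).
\]
By~\eqref{eq:price}, the first term has expectation at most $(1-x)\E[(v_1-M)\one_{\mathcal E}]\le(1-x)g$. The whole expression therefore has expectation at most
\begin{equation}\label{eq:other}
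(1-x)g-x(r+\E[M]),
\end{equation}
with equality for the honest bid.

Suppose next that builder~1 is the proposer. Its own block gives $(a_t,b_t)=(r+v_1,0)$, and rival $j$'s gives $(r+\beta(u_j),s(u_j))$. In each case, $(1-x)a_t-xb_t$ is $1-x$ times the sum of $r$ and the block's score. Its expectation is at most
\begin{equation}\label{eq:own}
(1-x)\Big(r+\E[M]+g-L\big(\tfrac1{1-x}\big)\Big),
\end{equation}
with equality if the highest score is chosen. Weighting~\eqref{eq:other} by $1-x$ and~\eqref{eq:own} by $x$ gives $\phi(x)$.
\end{proof}

Because $\phi(1)=0$, the drift alone does not rule out that a lucky builder escapes to $x=1$. The second lemma does. Its proof is in Appendix~\ref{a:escape}.

\begin{lemma}[No Escape]\label{l:escape}
If $k\ge3$, then $\Prb[x_t\to1]=0$ under every strategy.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The function $\phi$ of Lemma~\ref{l:onestep} is continuous on $[0,1]$, positive on $[0,x^*)$, and negative on $(x^*,1)$. If $k=2$, then $x^*=1$ by~\eqref{eq:Linf} and part~(a) is trivial. If $k\ge3$, part~(a) follows from Lemmas~\ref{l:drift}(b), \ref{l:onestep}, and~\ref{l:escape}. Under selfish proposing, Lemmas~\ref{l:drift}(a) and~\ref{l:onestep} also give $\liminf x_t\ge x^*$, which proves part~(b).
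\end{proof}

\section{Competition Among Builders}\label{s:size}

\subsection{Upper and Lower Tails}

We compare two conditions on $D$. The MHR condition says that $D$ has a density $f$ and that $f/(1-F)$ is nondecreasing; it restricts the upper tail. Concavity of $\ln F$ restricts the lower tail instead. The uniform, exponential, lognormal, and Pareto distributions all have log-concave $F$~\cite{BB}.

\begin{theorem}[Size of the Capture Threshold]\label{t:size}
Let $k\ge2$.
\begin{itemize}
\item[(a)] For every $D$, $x^*>1/k$. Moreover, $x^*=1$ if and only if $k=2$.
\item[(b)] If $F$ is log-concave, then $x^*\le1/(k-1)$. No smaller bound holds for all such $F$.
\item[(c)] For every $\eta>0$, there is an MHR distribution with $x^*\ge1-\eta$. For this distribution, $\liminf x_t\ge1-\eta$ almost surely even if builder~1 bids honestly and, as the proposer, simply takes the larger of its own value and the best rival bid.
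\end{itemize}
\end{theorem}

By part~(b) and Proposition~\ref{p:honest}, with log-concave $F$ the strategic builder gains at most as much share as it would from the disappearance of one rival. Four builders then suffice to hold it to one third of the stake, and by part~(a) three never do. The proposer rule in part~(c) is the rule (S1)--(S3) of~\cite{BGR}, with builder~1's own block as the private block. So near-total capture does not require any intent to harm rivals.

The distributions for part~(c) describe builders that almost always find nearly the same value, but occasionally miss some of it. For $\eps\in(0,1/3]$, let $D_\eps$ be uniform on $[0,1]$ with probability $\eps$ and uniform on $[1,1+\eps^k]$ otherwise. Its density is nondecreasing on its support, so it is MHR. For this distribution,
\begin{equation}\label{eq:geps}
(1-\eps)\frac{\eps^n}{k}\le g\le\frac{\eps^n}{k}+\eps^k .
\end{equation}
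Builders shade their bids because all of their competitors might miss. A proposer that has not missed can keep that margin by publishing its own block, and so it rarely has to pay a rival.

\subsection{Reducing to Extreme Distributions}

Our upper bounds rest on the fact that $L$ is concave in the quantile function while $g$ is linear in it.

\begin{lemma}[Decomposition Lemma]\label{l:mix}
Suppose that $Q=Q(0+)+\int Q_\theta\,\nu(d\theta)$, where $\nu$ is a nonnegative measure and each $Q_\theta$ is a nonnegative, nonconstant, bounded quantile function. If $x<1$ and every $Q_\theta$ has capture threshold at most $x$, then so does $Q$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(1-x)$. The threshold is at most $x$ if and only if $xL(\lambda)\ge g$. Fix all ranks. By~\eqref{eq:bid}, every score is linear in $Q$, and so is the highest value $Q(\max_ju_j)$. The expression inside the expectation in~\eqref{eq:L} is therefore a minimum of $k$ linear functionals of $Q$. Each is nonnegative and vanishes on constants. The minimum of integrals is at least the integral of the minimum, so $L(\lambda)\ge\int L_\theta(\lambda)\,\nu(d\theta)$, where the subscript refers to $Q_\theta$. Also $g=\E[Q(\max_ju_j)-Q(U)]=\int g_\theta\,\nu(d\theta)$. Integrating $xL_\theta(\lambda)\ge g_\theta$ completes the proof.
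\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:size}]
\emph{Part (a).} The second statement is~\eqref{eq:Linf}. For the first, keeping only the best rival in~\eqref{eq:L} gives
\begin{equation}\label{eq:top}
L(\lambda)\le\E\big[\min\{M-v_1,\ \lambda s(U)\}\,\one\{u_1<U\}\big].
\end{equation}
With positive probability, $U$ is a continuity point of $Q$ with $s(U)>0$. For such $U$, every $u_1$ slightly below $U$ has $M-v_1<\lambda s(U)$. So~\eqref{eq:rivals} gives $L(\lambda)<\lambda ng$. At $x=1/k$ we have $\lambda=k/n$, and hence $xL(\lambda)<g$.

\medskip\noindent
\emph{Part (b).} We may assume that $n\ge2$. The epigraph of $w\mapsto Q(e^w)$ on $(-\infty,0)$ is $\{(w,y):w<0,\ \ln F(y)\ge w\}$, which is convex. This function is thus convex, nondecreasing, and bounded below. Taking its second derivative as the mixing measure, we can write $Q$ as in Lemma~\ref{l:mix} with
\[
Q_\theta(u)=\big(\ln(u/\theta)\big)^+,\qquad\theta\in(0,1).
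\]
It suffices to treat $Q=Q_\theta$. For $x=1/n$ we have $\lambda=n/(n-1)$, and we must show that $L(\lambda)\ge ng$.

By~\eqref{eq:bid}, a rival with value $y$ has margin $(1-e^{-ny})/n$. Its score is a convex function of $y$ that vanishes at $0$, so the positive part of its score is nondecreasing in $y$. Since $v_1\ge0$, only the best rival matters, and~\eqref{eq:top} is an equality.

Condition on $U$ and on the event $u_1<U$, and write $s=s(U)$. Then $M-v_1=\min\{\ln(U/u_1),M\}$, where $\ln(U/u_1)$ is exponential with mean $1$. The conditional expectation of the minimum in~\eqref{eq:top} is therefore
\[
\min\{1-e^{-M},\ 1-e^{-\lambda s}\}.
\]
The first entry is at least $(1-e^{-nM})/n=s$. The second is also at least $s$, because $s\le1/n$ implies $-\ln(1-s)\le s/(1-s)\le\lambda s$. By~\eqref{eq:rivals}, $L(\lambda)\ge ng$.

For tightness, take $F(y)=y^\alpha$ on $[0,1]$ with $\alpha>0$. The expected maximum of $j$ samples is $1-1/(j\alpha+1)$, so
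\[
x^*\ge\frac{g}{L(\infty)}=\frac{\alpha+1}{n(n\alpha+1)},
\]
which tends to $1/n$ as $\alpha\to0$.

\medskip\noindent
\emph{Part (c).} At $\lambda=1$ a rival's score is its bid, so the stated rule earns builder~1 an expected $r+W-L(1)$ as the proposer. When the rule accepts a rival's bid, the rival earns $s(U)$, which is then exactly the gap in~\eqref{eq:L}. The others thus earn at most $L(1)$ in expectation in these blocks. Combining this with~\eqref{eq:other},
\begin{align*}
d_t&\ge x_t\big((1-x_t)(r+W)-L(1)\big)+(1-x_t)\big((1-x_t)g-x_t(r+\E[M])\big)\\
&=(1-x_t)g-x_tL(1).
\end{align*}
By Lemma~\ref{l:drift}(a), $\liminf x_t\ge g/(g+L(1))$.

Now take $D=D_\eps$. Since $U^n$ is uniform on $(0,1)$, \eqref{eq:bid} and Fubini's theorem give
\[
\E[s(U)]=\int_0^{1+\eps^k}F(y)^n\ln\frac1{F(y)^n}\,dy\le n\eps^n\ln\frac1\eps+\eps^k .
\]
Here we used that $w\ln(1/w)$ increases on $(0,1/3]$ and is always at most $1$. If $u_1>\eps$, then $M-v_1\le\eps^k$. So~\eqref{eq:top} yields
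\[
L(1)\le\eps^k+\eps\,\E[s(U)]=O\big(\eps^{n+1}\ln(1/\eps)\big)
\]
for fixed $k$. By~\eqref{eq:geps}, $L(1)/g\to0$ as $\eps\to0$. This proves the claim about the rule, and Theorem~\ref{t:main}(a) gives the claim about $x^*$.
\end{proof}

\section{Auction Design and Stake Capture}\label{s:design}

\subsection{The Limits of Efficient Auctions}

Selfish proposing uses the proposer's freedom to reject the highest bid. One might therefore have the protocol run the auction, enforce its outcome, and reveal the proposer only afterward. One might also change the payment rule or burn the payments. This subsection shows that, in the worst case, these changes do not prevent capture as long as the auction is efficient.

\begin{definition}[Enforced Efficient Auction]\label{d:eff}
An \emph{enforced efficient auction} for $D$ is an auction among the $k$ builders, together with a Bayes-Nash equilibrium, such that at every profile of values in the support of $D$:
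\begin{itemize}
\item[(E1)] a builder with the highest value wins;
\item[(E2)] the losers neither pay nor receive anything, and the winner pays between zero and its value.
\end{itemize}
The auction is run independently of the choice of proposer, and the winning block is always published. Payments are given to the proposer, or shared in proportion to stake, or burned.
\end{definition}

The auction may be asymmetric and may be tailored to $D$. Stakes otherwise evolve as in Section~\ref{s:model}, and the rivals play the equilibrium. Builder~1 needs only the ability to \emph{imitate} a rank $z$, meaning to act as a builder with value $Q(z)$ would.

\begin{theorem}[Capture in Every Enforced Efficient Auction]\label{t:imposs}
For every $k\ge2$ and $\eta>0$, there is an MHR distribution $D$ with the following property. In every enforced efficient auction for $D$, and from any positive initial stakes, builder~1 has a strategy with $\liminf x_t\ge1-\eta$ almost surely.
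\end{theorem}

The theorem covers the second-price auction, in which the rivals' truthful bids maximize their auction profits in each block no matter what builder~1 does.

The idea is that efficiency fixes the rivals' expected profit, and the payment rule decides only for which of builder~1's reports they receive it. With a high value, builder~1 can shut them out at almost no cost. With a low value, it can afford a range of reports whose probability is much larger than that of a low value, and the rivals' profit cannot be large throughout that range.

\begin{proof}[Proof of Theorem~\ref{t:imposs}]
Take $D=D_\eps$ with $\eps$ small; implied constants depend only on $k$. All values are below $2$. By (E1), a builder that imitates rank $z$ wins with probability $z^n$. By (E2), its expected payment tends to $0$ as $z\to0$. Revenue equivalence~\cite{Myerson} then says that its expected payment is $\int_0^zQ(w)\,nw^{n-1}dw$. So a builder of rank $u$ that imitates $z$ has expected profit
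\begin{equation}\label{eq:imitate}
\int_0^z\big(Q(u)-Q(w)\big)\,nw^{n-1}\,dw,
\end{equation}
and each builder's expected profit in equilibrium is $g$.

Let $\rho(z)$ be the rivals' total expected profit when builder~1 imitates $z$. By (E1) and (E2),
\[
0\le\rho(z)\le2(1-z^n)\qquad\text{and}\qquad\int_0^1\rho(z)\,dz=ng .
\]
Define $z_1$ by $z_1^n=1-\eps^k$, so that $z_1>\eps$ and $\rho(z_1)\le2\eps^k$. Let $\zeta=\eps^{1-1/k}$. By averaging, some $z_0\in(0,\zeta)$ has $\rho(z_0)\le ng/\zeta$. The \emph{attack} is to imitate $z_1$ if $u_1>\eps$, and $z_0$ otherwise.

If $u_1>\eps$, then~\eqref{eq:imitate} is at least
\[
\int_0^\eps\Big(1-\frac w\eps\Big)nw^{n-1}\,dw-\eps^k=\frac{\eps^n}k-\eps^k .
\]
If $u_1\le\eps$, it is at least $-2\zeta^n$. Let $G$ and $H$ be the expected profits of builder~1 and of all rivals together under the attack. Using $\eps\zeta^n=\eps^{n+1/k}$, $\eps/\zeta=\eps^{1/k}$, and~\eqref{eq:geps},
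\begin{align*}
G&\ge(1-\eps)\Big(\frac{\eps^n}k-\eps^k\Big)-2\eps\zeta^n=\frac{\eps^n}{k}-O(\eps^{n+1/k}),\\
H&\le2\eps^k+\frac{\eps ng}{\zeta}=O(\eps^{n+1/k}).
\end{align*}
These bounds do not depend on the auction. Choose $\eps$ so that they imply $G>0$ and $G/(G+H)\ge1-\eta$.

Builder~1 attacks when $A_t>2$ and plays the equilibrium otherwise, so its stake stays positive. The increments $a_t$ are bounded and have conditional mean at least $\min\{g,G\}>0$. By the martingale strong law, $A_t\to\infty$, so builder~1 eventually attacks in every block. Under each of the three ways of distributing payments, that distribution contributes nothing to the drift, and neither does the base reward. Thus $d_t=(1-x_t)G-x_tH$ for all large $t$. The other conditions of Lemma~\ref{l:drift} hold because increments are bounded, rivals never lose money, and builder~1's expected profit is positive. Part~(a) of that lemma gives $\liminf x_t\ge G/(G+H)$.
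\end{proof}

\subsection{The Protective Effect of a Burned Fee}

We return to the first-price model of Section~\ref{s:model}, with full discretion for the proposer, and give up a little efficiency. Suppose that the builder of every published nonempty block must burn a fee $p$, even if it is also the proposer. A builder with value below $p$ offers an empty block of value $0$ instead. The result is our original model with each value $v$ replaced by $(v-p)^+$.

If $D$ is atomless and $p=Q(q)$, the new distribution has mass $q$ at zero. Under honest play, value is lost only when all $k$ ranks are below $q$. This has probability $q^k$ and affects the least valuable blocks, so at most a $q^k$ fraction of the expected block value is lost. (We count the burned fee as a transfer.)

Let $\xi_k(q)$ be the capture threshold of the distribution with mass $q$ at $0$ and mass $1-q$ at $1$, and let
\[
\kappa(q)=\frac{1-q}{q\ln(1/q)}\ge1 .
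\]

\begin{theorem}[Worst-Case Threshold with an Atom at Zero]\label{t:fee}
Let $k\ge3$ and $q\in(0,1)$.
\begin{itemize}
\item[(a)] The supremum of $x^*(D,k)$ over distributions $D$ with mass at least $q$ at zero is
\[
\max\Big\{\frac1{k-1},\ \xi_k(q)\Big\}.
\]
\item[(b)] We have
\[
\frac{\kappa(q)}{k-1+\kappa(q)}\le\xi_k(q)\le\frac{\kappa(q)}{k-1}.
\]
\end{itemize}
In particular, for every atomless $D$, burning the fee $Q(q)$ gives $x^*\le\kappa(q)/(k-1)$.
\end{theorem}

For a fee at the median, $\kappa(1/2)=1/\ln2\approx1.44$. Part~(a) is sharper for small $k$. We check below that $\xi_4(1/2)<1/3$. So with four builders and any atomless $D$, a median fee holds the strategic builder to one third of the stake, while honest play leaves one block in sixteen empty. Without the fee, its share can be arbitrarily close to $1$. To set the fee, the protocol needs to know only one quantile of $D$.

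\begin{proof}[Proof of Theorem~\ref{t:fee}]
First consider $Q_\theta(u)=\one\{u>\theta\}$ for $\theta\in(0,1)$. Here $g_\theta=\theta^n(1-\theta)$. A rival of rank $u>\theta$ has margin $(\theta/u)^n$, so its score increases with $u$. All other rivals have score $0$. The gap in~\eqref{eq:L} is $\min\{1,\lambda(\theta/U)^n\}$ if $u_1\le\theta<U$, and is zero otherwise. Substituting $u=\theta\sigma$,
\[
L_\theta(\lambda)=\theta\int_\theta^1\min\{1,\lambda(\theta/u)^n\}\,nu^{n-1}\,du
=n\theta^{n+1}\int_1^{1/\theta}h_\lambda(\sigma)\,d\sigma,
\]
where $h_\lambda(\sigma)=\min\{\sigma^{n-1},\lambda/\sigma\}$. Therefore
\begin{equation}\label{eq:twopoint}
\frac{xL_\theta(\lambda)}{g_\theta}=xn\cdot\frac1{1/\theta-1}\int_1^{1/\theta}h_\lambda(\sigma)\,d\sigma .
\end{equation}
With $\lambda=1/(1-x)$, the threshold of $Q_\theta$ is the value of $x$ at which~\eqref{eq:twopoint} equals $1$.

We have $1/\sigma\le h_\lambda(\sigma)\le\lambda/\sigma$ for $\sigma\ge1$, and the average of $1/\sigma$ on $[1,1/\theta]$ is $1/\kappa(\theta)$. The threshold $x$ of $Q_\theta$ thus satisfies $xn\le\kappa(\theta)\le xn/(1-x)$. Taking $\theta=q$ proves part~(b).

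For the lower bound in part~(a), every $Q_\theta$ with $\theta\ge q$ has mass at least $q$ at zero. Its threshold is $\xi_k(q)$ at $\theta=q$. By part~(b), it tends to $1/n$ as $\theta\to1$, since $\kappa(\theta)\to1$.

For the upper bound, let $x=\max\{1/n,\xi_k(q)\}<1$ and $\lambda=1/(1-x)$, and define
\[
J(z)=\int_1^z\big(xn\,h_\lambda(\sigma)-1\big)\,d\sigma .
\]
The integrand is nonnegative at $\sigma=1$, and it first increases and then decreases. Hence $J$ also first increases and then decreases. We have $J(1)=0$, and $J(1/q)\ge0$ because $x\ge\xi_k(q)$. It follows that $J\ge0$ on $[1,1/q]$. By~\eqref{eq:twopoint}, every $Q_\theta$ with $\theta\in[q,1)$ has threshold at most $x$. A distribution with mass at least $q$ at zero has $Q=\int_{[q,1)}Q_\theta\,dQ(\theta)$, so Lemma~\ref{l:mix} completes the proof.
\end{proof}

Equation~\eqref{eq:twopoint} also verifies our two remaining numerical claims. For $k=4$, $\theta=1/2$, and $x=1/3$, it equals $\frac16+\frac12\ln\frac{16}3>1.003$, so $\xi_4(1/2)<1/3$. For $k=3$, $\theta=1/10$, and $x=2/3$, it equals $\frac4{27}\big(1+3\ln\frac{10}{\sqrt3}\big)<0.93$, so the second three-builder example in Section~\ref{s:intro} has a threshold above $2/3$.

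\appendix

\section{Proof of Lemma~\ref{l:drift}}\label{a:drift}

\begin{proof}
All statements in this proof hold almost surely. The increments of $T_t$ have bounded conditional variances, and their conditional means lie between $r$ and a constant. By the martingale strong law, $T_t=\Theta(t)$. Also $T_t\ge B_1>0$ for all $t$.

Let $\delta_t=(1-x_t)a_t-x_tb_t$. By~\eqref{eq:step},
\[
x_{t+1}-x_t=\frac{d_t}{T_t}+\frac{\delta_t-d_t}{T_t}-\frac{\delta_t(a_t+b_t)}{T_tT_{t+1}} .
\]
The middle terms are martingale differences with conditional variances $O(1/T_t^2)$. These variances are summable, so the series of middle terms converges. The last terms are absolutely summable, because $|\delta_t(a_t+b_t)|\le2(a_t^2+b_t^2)$ and $\sum_t(a_t^2+b_t^2)/t^2$ has finite expectation. Hence
\begin{equation}\label{eq:decomp}
x_t=\sum_{\tau<t}\frac{d_\tau}{T_\tau}+e_t
\end{equation}
for a convergent sequence $e_t$. Since $d_t$ is bounded, it also follows that $x_{t+1}-x_t\to0$.

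Let $y_1<y_2$ and $\gamma>0$. Suppose that $d_t\ge\gamma$ for all large $t$ with $x_t\in(y_1,y_2)$, or that $d_t\le-\gamma$ for all such $t$. We claim that
\begin{equation}\label{eq:dich}
\limsup x_t\le y_1\quad\text{or}\quad\liminf x_t\ge y_2 .
\end{equation}
Suppose not. If $x_t$ converges, its limit lies in $(y_1,y_2)$. The sum in~\eqref{eq:decomp} then diverges, because $\sum_t1/T_t=\infty$, which is a contradiction. If $x_t$ does not converge, it crosses some closed interval of length $\ell>0$ inside $(y_1,y_2)$ infinitely often in each direction. Its steps tend to zero, so there are arbitrarily late stretches of time in which it stays in this interval and moves by at least $\ell/2$ against the sign of the drift. By~\eqref{eq:decomp}, $e_t$ changes by at least $\ell/2$ over each stretch, contradicting its convergence. This proves~\eqref{eq:dich}.

For part~(a), apply~\eqref{eq:dich} with $y_1=-1$ and any $y_2\in(0,y)$. For part~(b), we may assume $y<1$, and we apply it with $y_1=y+\eta$ and $y_2=1-\eta$. If $\limsup x_t>y$, this gives $\liminf x_t\ge1-\eta$ for every small $\eta>0$.
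\end{proof}

\section{Proof of Lemma~\ref{l:escape}}\label{a:escape}

To hold nearly all of the stake, builder~1 must almost never leave a profit to a rival, which limits the value of the blocks that it publishes. The remaining stakers still have access to the best of $k-1\ge2$ blocks, so their stake compounds faster than the total.

\begin{proof}
Since $k\ge3$, \eqref{eq:Linf} gives a finite $\Lambda\ge1$ with $L(\Lambda)>g$. Put
\[
\mu=r+\E[M]\qquad\text{and}\qquad\mu'=r+W-L(\Lambda),
\]
so that $0<\mu'<\mu$.

\medskip\noindent
\emph{An upper bound on the total stake.}
Let $Z_t=\max\{v_1,\max_{j\ge2}(v_j-\Lambda s(u_j))\}$, evaluated at block $t$. These variables are nonnegative and i.i.d.\ with mean $\mu'-r$. The value of the published block is always at most $Z_t+\Lambda b_t$:
\begin{itemize}
\item builder~1's block has value $v_1\le Z_t$;
\item if builder~1 publishes rival $j$'s block, then $b_t=s(u_j)$ and $v_j\le Z_t+\Lambda s(u_j)$;
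\item if another proposer publishes a rival's block, then its value is at most $b_t$.
\end{itemize}
The total stake grows by $r$ plus this value, so
\[
T_t\le T_1+\sum_{\tau<t}(r+Z_\tau)+\Lambda B_t .
\]
Recall that $T_t=O(t)$. On the event $x_t\to1$ we therefore have $B_t=o(t)$, and almost surely on this event
\begin{equation}\label{eq:Tbound}
\limsup T_t/t\le\mu' .
\end{equation}

\medskip\noindent
\emph{A lower bound on the others' stake.}
Condition on $\F_t$ and on builder~1 not being the proposer. Then $b_t$ equals $r+c$ if builder~1 wins with a bid of $c$, and $r+M$ otherwise. By~\eqref{eq:price}, its mean is at least $\mu$. Its second moment is at most a constant $C$. When builder~1 is the proposer, we use only that $b_t\ge0$. Since $1/(1+z)\le1-z+z^2$ for $z\ge0$, and $1-x_t=B_t/T_t$,
\[
\E\Big[\frac1{B_{t+1}}\ \Big|\ \F_t\Big]
\le\frac1{B_t}\Big(1-(1-x_t)\Big(\frac{\mu}{B_t}-\frac{C}{B_t^2}\Big)\Big)
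\le\frac1{B_t}\exp\Big(-\frac{\mu-C/B_t}{T_t}\Big).
\]
Consequently,
\[
N_t=\frac1{B_t}\exp\Big(\sum_{\tau<t}\frac{\mu-C/B_\tau}{T_\tau}\Big)
\]
is a nonnegative supermartingale, and so it is almost surely bounded.

Next, $\sum_t(1-x_t)\ge\sum_tB_1/T_t=\infty$. By the conditional Borel--Cantelli lemma, someone other than builder~1 is the proposer infinitely often. Each such block adds at least $r$ to $B_t$, so $B_t\to\infty$. On the event $x_t\to1$, the boundedness of $N_t$ and~\eqref{eq:Tbound} now give
\[
\liminf\frac{\ln B_t}{\ln t}\ge\frac{\mu}{\mu'}>1 .
\]
This contradicts $B_t\le T_t=O(t)$, so the event has probability zero.
\end{proof}

\end{document}
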